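# Universal Adaptability without a Propensity Class: One Predictor that Competes with Any Target-Specific Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-calibrated predictor estimates means in target populations whose propensity odds lie near a class chosen in advance. We remove the class. Outcomes are binary, and the covariate space is finite but arbitrarily large. Let $A$ be any procedure that estimates a target mean from $n$ labeled source examples and $m$ unlabeled target examples. For each source and target, measure $A$ by its worst error over outcome functions. From $T\gtrsim n+Bm$ source examples and no target data, we learn one predictor whose error is at most $O\big(1+\sqrt{n(n+Bm)/T}\big)$ times that of $A$. With any fixed confidence, this holds simultaneously for all targets with density ratio at most $B$. The factor falls to $2+\varepsilon$ at $T=O_\varepsilon(n(n+Bm))$.

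Both conclusions are sharp in the worst case over $A$. The order of the factor is optimal for $n,B\ge2$, $m\ge30$ and $T\ge B(n+Bm)$. The constant 2 cannot be lowered by any sample size independent of the domain. At logarithmic cost, a single learner competes with a countable list of procedures. The results are statistical, and the learner is not computationally efficient.

## Introduction

Kim, Kern, Goldwasser, Kreuter and Reingold (1) asked whether one analysis of a source population can replace a separate analysis for each target. Their answer starts from a class of propensity odds. If a predictor is multi-calibrated (2) for that class, then its target average is accurate up to the distance between the true odds and the class. Related work has studied sample complexity for a given class (3), efficiency for kernel classes (4), and transfer guarantees for boosting (5). Each of these results begins by fixing the class.

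An analyst who holds target data need not use such a class. She can match, stratify, select a model after seeing the target, or use a method that never forms a propensity score. We determine how much better she can do than someone who only averages a published predictor.

No learner can be accurate on all targets for all outcome functions; see (6, 7) for impossibility results of this kind. We show that a learner can nevertheless be accurate on every target on which the analyst's method works for all outcome functions. Neither party needs to know which targets these are.

**Results.** Theorem 1.6 gives the competitive guarantee, and Theorems 3.1 and 4.1 show that it is sharp. For constant overlap and $m\asymp n$, the worst-case price of target independence is a squaring of the sample size. The guarantee is multiplicative and has no misspecification term. Theorem 1.7 treats procedures that also inspect the published predictor, such as doubly robust corrections. Corollary 1.8 extends the guarantee of (1) from a fixed class to an arbitrary propensity-fitting algorithm with bounded weights.

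**Earlier techniques.** Turning a distinguisher into a predictor is Yao's idea (8), and Vadhan and Zheng (9) give a log-loss form. Vadhan (10) and Kothari and Livni (11) use such reductions to learn from refutation algorithms, the latter at cubic sample cost. Dwork et al. (12) treat multi-sample outcome indistinguishability by a hybrid argument. We also use the rejection coupling from smoothed online learning (13), enumeration of a procedure's possible inputs on a sample (14), stacks of online learners (15), and the language of betting (16).

Two difficulties are particular to our problem. First, the competitor receives a fresh sample from a distribution that the learner never sees and that may be chosen after training. We handle this with a stack in which every level has its own pool of candidate target points, while all levels share one labeled stream. Second, indistinguishability gives additive errors. We obtain a multiplicative bound, with the optimal constant, from a sign test amplified by hypercontractivity.

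## 1. Universal Adaptability via Betting: Formal Analysis

Let $\mathcal X$ be a finite covariate space, and let outcomes lie in $\{0,1\}$. A *predictor* is a function $p:\mathcal X\to[0,1]$. We write $p(1|x)=p(x)$ and $p(0|x)=1-p(x)$. Let $\mathcal D(P,p)$ be the law of $(X,Y)$ when $X\sim P$ and $Y\sim p(\cdot|X)$.

The *source* is $\mathcal D_s=\mathcal D(P,p^*)$, where $P$ and $p^*$ are both unknown. A *target* has covariate law $Q$ and the same outcome function $p^*$. Its *overlap* $B(Q)\in[1,\infty]$ is the least $B$ such that $Q\le BP$ pointwise. Define

$$
\mu_Q(p)=\mathbb E_{X\sim Q}[p(X)],\qquad \mathrm{er}_Q(p)=|\mu_Q(p)-\mu_Q(p^*)|.
$$

As in (1), we study the population average $\mu_Q(p)$. Computing it from a target sample adds the usual error of a bounded sample mean. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant.

**Formalizing the Competitor.** The benchmark is specific to each pair of populations.

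**Definition 1.1** (Target-Specific Risk). An *$(n,m)$-estimator* is a possibly randomized map $A:(\mathcal X\times\{0,1\})^n\times\mathcal X^m\to\mathbb R$, with $n\ge1$. Its risk $r_A(P,Q)$ is the least $r$ such that, for every predictor $p$,

$$
\Pr_{S\sim\mathcal D(P,p)^n,\ Z\sim Q^m}\big[\,|A(S,Z)-\mu_Q(p)|\le r\,\big]\ge0.9 .
$$

Validity for every outcome function is the guarantee that propensity methods offer. For example, weighting by a fixed $c$ with $\mathbb E_P[c]=1$ has worst-case bias $\frac12\mathbb E_P|c-Q/P|$. For this estimator, $2r_A$ tends to the $\ell_1$ misspecification error of the odds as $n\to\infty$.

### A. Bets with target advice.

We will learn predictors against which an analyst cannot bet profitably, even with the help of a target sample.

**Definition 1.2** (Bet). A *bet of shape $(n,u,m)$* is a positive function $b(y_{1:n};x_{1:n},p,a)$. Here $p$ is a predictor with values in $(0,1)$, and $a\in(\mathcal X\times\{0,1\})^u\times\mathcal X^m$ is the *advice*. Let $b_i$ be the average of $b$ over independent labels $y_l\sim p(\cdot|x_l)$ for $l>i$, with all other arguments fixed. We require, for all arguments,

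$$
b_0=1,\qquad b_i\le3b_{i-1}\quad(1\le i\le n).
$$

Thus a bet is fair when $p$ is correct, and no single label more than triples its value.

**Definition 1.3** (Edge and Size). The *edge* of a bet against $p$ on target $Q$ is

$$
\Gamma(p,Q)=\mathbb E\big[\log b(Y_{1:n};X_{1:n},p,a)\big],
$$

where the $(X_i,Y_i)$ are independent source examples and, independently, $a\sim\mathcal D_s^u\times Q^m$. In a finite or countable list of bets, let bet $k$ have shape $(n_k,u_k,m_k)$ and edge $\Gamma_k$. For a target with finite overlap, put

$$
\mathrm{size}(k,Q)=n_k+u_k+2B(Q)m_k+\log_2k .
$$

**Theorem 1.4.** *Fix a list of bets, an integer $N\ge1$ and a nonempty set of scales $\mathcal S\subseteq\{1,\dots,N\}$. Algorithm 1 uses at most $5N$ source examples and returns a finitely supported distribution $\Pi$ over predictors with values in $(0,1)$. For every source and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*

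$$
\mathbb E_{p\sim\Pi}\big[\Gamma_k(p,Q)\big]\le500\,|\mathcal S|\log(1/\delta)\cdot\frac{n_k\,s}{N}
$$

*simultaneously for all $k$, all targets $Q$ and all $s\in\mathcal S$ with $\mathrm{size}(k,Q)\le s$.*

The algorithm and the proof are in Section 2. The predictor that we publish is the average $\tilde p=\mathbb E_{p\sim\Pi}[p]$.

### B. Proof of the competitive adaptability theorem.

We convert an estimator into a bet whose edge grows quadratically in the predictor's error.

For $g:\{\pm1\}^n\to\mathbb R$, let $H_\lambda g(\xi)=\mathbb E[g(\xi')]$, where the signs $\xi'_i$ are independent with means $\lambda\xi_i$. We use Bonami's hypercontractive inequality (17, Chapter 9): under the uniform measure,

$$
\|H_\lambda g\|_q\le\|g\|_2\qquad\text{for }q\ge2,\ \lambda=(q-1)^{-1/2}.
$$

**Lemma 1.5.** *Let $A$ be an $(n,m)$-estimator, let $\varepsilon\in(0,1/2]$, and put $K=\lceil14\log(4e/\varepsilon)\rceil$. There is a bet of shape $(Kn,0,Km)$ such that, for every source, every target and every $p$ with values in $(0,1)$,*

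$$
\mathrm{er}_Q(p)^2\le4\,r_A(P,Q)^2\,\big(1+\varepsilon+\Gamma(p,Q)\big).
$$

**Proof.** *A sign test.* Fix a block of $n$ source covariates and $m$ target covariates. For $\xi\in\{\pm1\}^n$, let $A(\xi)$ be the output of $A$ on these covariates with labels $(1+\xi_i)/2$. Let $A'$ be a copy of $A$ with independent coins, and average over the coins to define

$$
f(\xi)=\mathbb E\big[\operatorname{sign}\big(A(\xi)-A'(-\xi)\big)\big].
$$

The function $f$ is odd and $|f|\le1$, so $\|1\pm f/2\|_2^2\le5/4$. For integers $h\ge1$ and signs $\tau$, put

$$
F_{h,\tau}(\xi)=\left(\frac{1+\frac\tau2H_{1/\sqrt h}f(\xi)}{\sqrt{5/4}}\right)^{h+1}.
$$

This function is positive. By hypercontractivity, its uniform mean is at most 1.

*The bet.* Split the source covariates and the advice into $K$ blocks, and let $F^{(l)}_{h,\tau}$ be the function above for block $l$. With $\eta=\varepsilon/2$, define on $\{\pm1\}^{Kn}$

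$$
F(\xi)=1-\eta+\eta\sum_{h\ge1}\sum_{\tau=\pm1}2^{-h-1}\prod_{l=1}^KF^{(l)}_{h,\tau}(\xi^{(l)}).
$$

Its uniform mean is at most 1, so the series converges everywhere. Let $\bar F\ge F$ be $F$ divided by its uniform mean.

Given the labels, draw independent *residual signs* $\xi_i$ with means $y_i-p(x_i)$, and set $b=\mathbb E[\bar F(\xi)]$. If $y_i\sim p(\cdot|x_i)$, then $\xi_i$ is uniform. Hence $b_0=1$.

Let $\bar F_i$ be the uniform average of $\bar F$ over the coordinates after $i$. Positivity gives $\bar F_i\le2\bar F_{i-1}$. Since $b_i=\mathbb E[\bar F_i(\xi_{1:i})]$, we get $b_i\le2b_{i-1}$. So $b$ is a bet. Jensen's inequality gives $\Gamma(p,Q)\ge\mathbb E[\log F(\xi)]$, where the labels now come from the source.

*The edge.* Fix $r>r_A(P,Q)$ and write $\Delta=\mu_Q(p^*)-\mu_Q(p)$. If $|\Delta|\le2r$, then $\Gamma\ge\log(1-\eta)\ge-\varepsilon$, and so $\Delta^2\le4r^2(1+\varepsilon+\Gamma)$.

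Otherwise, choose the integer $h\ge1$ with

$$
4r^2h<\Delta^2\le4r^2(h+1).
$$

Put $\lambda=1/\sqrt h$ and $\tau=\operatorname{sign}\Delta$. In one block, let $\xi'$ be the residual signs after the noise $H_\lambda$ is applied. The labels $(1\pm\xi'_i)/2$ follow the outcome functions $\frac12\pm\frac\lambda2(p^*-p)$. The target means of these functions lie on opposite sides of $1/2$, each at distance more than $r$.

By Definition 1.1 and a union bound, $A(\xi')-A'(-\xi')$ has sign $\tau$ with probability at least $0.8$. Therefore $\mathbb E[\tau H_\lambda f(\xi)]\ge0.6$. By concavity, $\log(1+v/2)\ge\frac12\log\frac34+\frac v2\log3$ for $|v|\le1$. It follows that

$$
\mathbb E[\log F_{h,\tau}]\ge(h+1)\left(\tfrac12\log\tfrac34+0.3\log3-\tfrac12\log\tfrac54\right)\ge\frac{h+1}{14}.
$$

Keep only the term $(h,\tau)$ in $F$. Since $K/14\ge1+\log2+\log(1/\eta)$,

$$
\Gamma(p,Q)\ge\log\eta-(h+1)\log2+\frac{K(h+1)}{14}\ge h+1\ge\frac{\Delta^2}{4r^2}.
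$$

In both cases $\Delta^2\le4r^2(1+\varepsilon+\Gamma)$. Let $r$ decrease to $r_A(P,Q)$. ∎

**Theorem 1.6** (Competitive Adaptability). *Let $\varepsilon,\delta\in(0,1/2]$ and $K=\lceil14\log(4e/\varepsilon)\rceil$.*

*(a) Fix an $(n,m)$-estimator $A$, a bound $B\ge1$, and $T\ge CK(n+Bm)$. There is a learner using at most $T$ source examples such that, for every source, with probability at least $1-\delta$,*

$$
\mathrm{er}_Q(\tilde p)\le2\,r_A(P,Q)\sqrt{1+\varepsilon+CK^2\log(1/\delta)\,\frac{n(n+Bm)}{T}}
$$

*simultaneously for all $Q$ with $B(Q)\le B$.*

*(b) Fix a countable list of $(n_k,m_k)$-estimators $A_k$, and write $s_{k,Q}=n_k+B(Q)m_k+\log k$. There is a learner using at most $T$ source examples such that, for every source, with probability at least $1-\delta$,*

$$
\mathrm{er}_Q(\tilde p)\le2\,r_{A_k}(P,Q)\sqrt{1+\varepsilon+CK^2\log(1/\delta)\,\frac{n_k\,s_{k,Q}\log T}{T}}
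$$

*simultaneously for all $k$ and all $Q$ of finite overlap with $T\ge CKs_{k,Q}$.*

**Proof.** Apply Theorem 1.4 to the bets of Lemma 1.5, with $N=\lfloor T/5\rfloor$. For (a), use the single scale $\lceil K(n+2Bm)\rceil$. For (b), use all powers of two up to $N$. There are $O(\log T)$ of these, and each size at most $N/2$ is covered by a scale at most twice as large.

Since $\mu_Q$ is linear, $\mathrm{er}_Q(\tilde p)^2\le\mathbb E_{p\sim\Pi}[\mathrm{er}_Q(p)^2]$. Average the inequality of Lemma 1.5 over $\Pi$ and insert the bound on the edge. ∎

Part (b) requires no choice of a model or an overlap bound. The list may contain every estimator that has a finite program, at every pair of sample sizes. Then $\log k$ is of the order of the description length. Each target is compared with whichever of these procedures gives the best bound there.

### C. Beyond estimation: audits and corrections in the target.

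An analyst may also use the published predictor inside her procedure. A *test of shape $(n,u,m)$* is a function $D(S,p,a)\in[0,1]$ of $n$ labeled examples, a predictor and advice. With $a\sim\mathcal D_s^u\times Q^m$, its advantage is

$$
\mathrm{adv}_D(p,Q)=\mathbb E_{S\sim\mathcal D_s^n,\,a}[D(S,p,a)]-\mathbb E_{S\sim\mathcal D(P,p)^n,\,a}[D(S,p,a)].
$$

**Theorem 1.7.** *Fix $M$ tests of shape $(n,u,m)$, a bound $B\ge1$, and $\varepsilon,\delta\in(0,1/2]$. From*

$$
O\big(n(n+u+Bm+\log M)\log(1/\delta)/\varepsilon^2\big)
$$

*source examples one can learn $\Pi$ such that, with probability at least $1-\delta$, every one of the tests satisfies $|\mathbb E_{p\sim\Pi}[\mathrm{adv}_D(p,Q)]|\le\varepsilon$ for every $Q$ with $B(Q)\le B$.*

**Proof.** For each test, form the two bets proportional to $e^{\pm\varepsilon D}$, normalized so that $b_0=1$. They satisfy $b_i/b_{i-1}\le e^\varepsilon\le3$. Hoeffding's lemma, applied to the normalizing constant, gives

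$$
\Gamma(p,Q)\ge\pm\varepsilon\,\mathrm{adv}_D(p,Q)-\varepsilon^2/8.
$$

Apply Theorem 1.4 with a single scale, taking $N$ large enough that all average edges are at most $\varepsilon^2/2$. ∎

For instance, $D$ may record whether a doubly robust correction to $p$ exceeds a fixed threshold. For $p\sim\Pi$, this event has nearly the probability it would have if $p$ were the true outcome function. The propensity model inside the correction may be arbitrarily misspecified.

**Corollary 1.8.** *Fix $B\ge1$, $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. Consider $M$ algorithms, each mapping $u$ source examples and $m$ target covariates to weights $\hat w:\mathcal X\to[0,B]$. From $O\big(B^2(1+u+Bm+\log M)\log(1/\delta)/\alpha^2\big)$ source examples one can learn $\tilde p$ such that, with probability at least $1-\delta$,*

$$
\mathrm{er}_Q(\tilde p)\le\mathbb E_P\big|Q/P-\bar w_Q\big|+\alpha
$$

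*for each algorithm and every $Q$ with $B(Q)\le B$. Here $\bar w_Q(x)=\mathbb E[\hat w(x)]$ is the algorithm's mean output on target $Q$.*

**Proof.** By averaging over its coins, we may take each algorithm to be deterministic. Apply Theorem 1.7 with $n=1$, $\varepsilon=\alpha/(2B)$ and

$$
D=\frac12+\frac{\hat w(x)(y-p(x))}{2B}.
$$

This gives $|\mathbb E_P[\bar w_Q(p^*-\tilde p)]|\le\alpha$. Replacing $\bar w_Q$ by $Q/P$ changes the expectation by at most $\mathbb E_P|Q/P-\bar w_Q|$. ∎

Only the bias of the propensity fit enters this error bound. With $u=m=0$, the algorithms are the members of a finite class of odds, and we recover the guarantee of (1) for that class.

## 2. The Learning Algorithm

### A. Stacked betting.

The algorithm repeatedly improves a sequence of predictors using small *side samples*.

**Updates from a side sample.** Let $W$ be a list of $s$ source examples. Consider a bet $k\le2^s$ of shape $(n,u,m)$ with $n+u\le s$. Call the first $n$ examples of $W$ the *block*. The next $u$ examples are the labeled part of the advice. The remaining covariates form the *pool*. Each set $J$ of $m$ pool positions, read in order, completes the advice.

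Given $p$ and $(x,y)$, let $\rho_i(x,y)$ be the ratio $b_i/b_{i-1}$, evaluated on the block with its $i$th example replaced by $(x,y)$. Define the update $U=U_{k,J}$ by

$$
(Up)(y|x)=p(y|x)\left(\frac34+\frac1{4n}\sum_{i=1}^n\rho_i(x,y)\right).
$$

Since $\sum_yp(y|x)\rho_i(x,y)=1$, this is again a predictor with values in $(0,1)$. Let $\mathcal U(W)$ consist of all these updates and the identity. It has at most $4^s+1\le e^{2s}$ members.

**Choice of scales.** Let $\bar s$ be the harmonic mean of $\mathcal S$. Put $\pi(s)=\bar s/(|\mathcal S|s)$, a probability distribution on $\mathcal S$ with mean $\bar s$. The number of levels is $R=\lceil N/\bar s\rceil$. Then

$$
R\le N,\qquad R\bar s\le2N,\qquad R\,\pi(s)\ge\frac{N}{|\mathcal S|\,s}.\tag{2.1}
$$

**Algorithm 1** (Stacked Betting)

*Given:* a list of bets, a length $N$, scales $\mathcal S$, and access to source examples.

*Returns:* a distribution $\Pi$ over predictors.

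1. Draw $s_0,\dots,s_{R-1}$ independently from $\pi$. Redraw the whole schedule until its sum is at most $4N$.
2. Draw a stream $(X_t,Y_t)_{t\le N}$ of source examples. Set $p_{0,t}\equiv1/2$ for all $t$.
3. *Repeat* for $j=0,\dots,R-1$. Draw a fresh side sample $W_j$ of size $s_j$. For $t=1,\dots,N$, set
$$
p_{j+1,t}=\sum_{U\in\mathcal U(W_j)}\omega_t(U)\,Up_{j,t},\qquad\omega_t(U)\propto\prod_{t'<t}(Up_{j,t'})(Y_{t'}|X_{t'}),
$$
where the weights $\omega_t$ sum to 1.
4. Return the uniform distribution on the list $(p_{j,t})_{0\le j<R,\ 1\le t\le N}$.

At every level, $p_{j,t}$ depends on the stream only through its first $t-1$ examples. This is why all levels can share one stream.

### B. Proof of the learning theorem.

Define the *gain* of an update by

$$
g(U,p)=1-\mathbb E_{(X,Y)\sim\mathcal D_s}\left[\frac{p(Y|X)}{(Up)(Y|X)}\right].
$$

Every gain is at most 1, and the identity has gain 0.

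**Lemma 2.1.** *Fix $p$, a bet of shape $(n,u,m)$, and its advice. If the block is drawn from $\mathcal D_s^n$, the resulting update satisfies $\mathbb E[g(U,p)]\ge\mathbb E[\log b]/(4n)$.*

**Proof.** The function $v\mapsto4/(3+e^v)$ is concave for $v\le\log3$. Its tangent at 0 gives $4/(3+\rho)\le1-\frac14\log\rho$ for $0<\rho\le3$. By convexity of the reciprocal,

$$
\frac{p(y|x)}{(Up)(y|x)}\le\frac1n\sum_{i=1}^n\frac4{3+\rho_i(x,y)}\le1-\frac1{4n}\sum_{i=1}^n\log\rho_i(x,y).
$$

Replacing one example of the block by an independent source example preserves the law of the block. Hence $\mathbb E[\log\rho_i(X,Y)]=\mathbb E[\log b_i]-\mathbb E[\log b_{i-1}]$. The sum telescopes to $\mathbb E[\log b]$. ∎

**Proof of Theorem 1.4.** The algorithm uses at most $5N$ examples by construction. We first analyze it without the redrawing in line 1. Put

$$
V_j=\max_{U\in\mathcal U(W_j)}\frac1N\sum_{t=1}^Ng(U,p_{j,t})\in[0,1].
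$$

*Step 1: the total gain is bounded.* Let $L_j=-\sum_t\log p_{j,t}(Y_t|X_t)$, and let

$$
G_j(U)=\sum_t\log\frac{(Up_{j,t})(Y_t|X_t)}{p_{j,t}(Y_t|X_t)}.
$$

The mixture in line 3 telescopes, so that $e^{L_j-L_{j+1}}$ is the average of $e^{G_j(U)}$ over $\mathcal U(W_j)$. Thus

$$
\max_UG_j(U)\le L_j-L_{j+1}+2s_j .
$$

Condition on the schedule and all side samples, and reveal the stream in order. For fixed $U$, the quantity $\exp\big(\sum_tg(U,p_{j,t})-G_j(U)\big)$ is a product over $t$. Each factor has conditional mean $e^g(1-g)\le1$, where $g=g(U,p_{j,t})$. Summing over the at most $e^{2s_j}$ updates shows that

$$
Z_j=\max_U\Big(\sum_tg(U,p_{j,t})-G_j(U)\Big)-2s_j
$$

satisfies $\mathbb E[e^{Z_j}]\le1$. Jensen's inequality gives $\mathbb E[\exp(R^{-1}\sum_jZ_j)]\le1$, with no independence required. So $\sum_jZ_j\le R\log(4/\delta)$, except with probability $\delta/4$.

The preceding definitions give $NV_j\le L_j-L_{j+1}+4s_j+Z_j$. Also $L_0=N\log2$, $L_R\ge0$ and $R\le N$. Hence, except with probability $\delta/4$,

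$$
\sum_jV_j\le\log2+\frac4N\sum_js_j+\log(4/\delta).\tag{2.2}
$$

*Step 2: the total expected gain is bounded.* Now reveal the data in a different order. Let $\mathcal F_j$ be generated by the entire stream and by $(s_i,W_i)_{i<j}$. The predictors $p_{j,t}$ are $\mathcal F_j$-measurable, while $(s_j,W_j)$ is independent of $\mathcal F_j$.

Put $v_j=\mathbb E[V_j\mid\mathcal F_j]$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\mathbb E[e^{v_j/2-V_j}\mid\mathcal F_j]\le1$. Multiply over $j$ and apply Markov's inequality. Except with probability $\delta/4$,

$$
\sum_jv_j\le2\sum_jV_j+2\log(4/\delta).\tag{2.3}
$$

*Step 3: an edge on any target yields an expected gain.* Fix the data in $\mathcal F_j$. Take any $k$, $Q$ and $s\in\mathcal S$ with $\mathrm{size}(k,Q)\le s$. We claim that

$$
v_j\ge\frac{\pi(s)}{8n_k}\cdot\frac1N\sum_t\Gamma_k(p_{j,t},Q).\tag{2.4}
$$

Since $v_j\ge0$, we may assume that the right side is positive.

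With probability $\pi(s)$, we have $s_j=s$. In that case bet $k$ is available, and its pool has at least $2B(Q)m_k$ points. For the analysis only, accept each pool point $x$ with probability $Q(x)/(B(Q)P(x))$. The waiting time for $m_k$ acceptances has mean $B(Q)m_k$. By Markov's inequality, the pool contains $m_k$ accepted points with probability at least $1/2$.

On this event, let $J$ be the first $m_k$ accepted positions. Conditionally on the event, their covariates have law $Q^{m_k}$ and are independent of the block and the labeled advice. By Lemma 2.1, the conditional mean of $g(U_{k,J},p_{j,t})$ is at least $\Gamma_k(p_{j,t},Q)/(4n_k)$ for each $t$. Bound $V_j$ below by the average gain of $U_{k,J}$ on this event, and by 0 elsewhere. This proves (2.4).

Inequality (2.4) holds for every value of the data in $\mathcal F_j$, and its left side does not involve $Q$. No union bound over targets is needed.

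*Conclusion.* By (2.1), the event $\sum_js_j\le4N$ has probability at least $1/2$. Line 1 conditions on this event. In the actual algorithm, therefore, (2.2) and (2.3) both hold with probability at least $1-\delta$. They give

$$
\sum_jv_j\le34+4\log(4/\delta)\le62\log(1/\delta).
$$

Sum (2.4) over $j$ and use (2.1):

$$
\mathbb E_{p\sim\Pi}[\Gamma_k(p,Q)]\le\frac{8n_k}{R\,\pi(s)}\sum_jv_j\le500\,|\mathcal S|\log(1/\delta)\,\frac{n_ks}{N}.\qquad∎
$$

**Targets without overlap.** Overlap is used only to find a target sample inside the pool. One can instead include an update for every tuple in $\mathcal X^{m_k}$ whenever $m_k\log_2|\mathcal X|\le s$. Step 3 then draws the tuple directly from $Q^{m_k}$. This proves Theorem 1.6 for all targets, with $\log_2|\mathcal X|$ in place of the overlap.

**Computation.** Algorithm 1 enumerates exponentially many updates. A general polynomial-time version would break learning parity with noise. To see this, let $P$ be uniform on $\mathbb F_2^d$, and let the targets be uniform on affine hyperplanes. Gaussian elimination identifies such a target from $O(d)$ points, after which $O(1)$ labels give risk $1/100$. If $p^*$ is a parity with noise rate $0.1$, a predictor with error at most $3/100$ on both hyperplanes of that parity predicts fresh labels with constant advantage.

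## 3. Universal Adaptability with Limited Source Data

The dependence on $n$, $m$, $B$ and $T$ in Theorem 1.6(a) is optimal in the range below. In our example, rare individuals reveal the shift within their own subgroup. A target-specific estimator needs this information for only a few subgroups, while a predictor needs it for most. The estimator exploits coincidences between samples, in the spirit of higher-order influence functions (18).

**Theorem 3.1.** *Let $n\ge2$, $m\ge30$, $B\ge2$, and let $T\ge B(n+Bm)$ be an integer. There are a finite domain and an $(n,m)$-estimator $A$ with the following property. For every learner that maps $T$ source examples to a predictor $\tilde p:\mathcal X\to[0,1]$, there are a source and a target with $B(Q)\le B$ such that*

$$
r_A(P,Q)\le\min\left\{\frac12,\ C\sqrt{\frac{T}{n(n+Bm)}}\right\},\qquad\Pr\left[\mathrm{er}_Q(\tilde p)\ge\frac1{10}\right]\ge\frac15 .
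$$

**Proof.** *The populations.* Put $d=\lceil2T/B\rceil$ and $L=40T$. Call a vector in $\{\pm1\}^L$ *balanced* if its coordinates sum to zero. The domain consists of *ordinary points* $(i,l)\in[d]\times[L]$ and *keys* $(i,v,\tau)$, with $i\in[d]$, $v$ balanced and $\tau=\pm1$. We call $i$ the *cell* of the point.

An instance is given by balanced vectors $\sigma_1,\dots,\sigma_d$.

- The source $P$ spreads mass $1/(5B)$ uniformly over the $2d$ keys $(i,\sigma_i,\pm1)$. It spreads the rest uniformly over all ordinary points.
- For $\tau=\pm1$, the target $Q_\tau$ spreads mass $1/10$ uniformly over the $d$ keys $(i,\sigma_i,\tau)$. It spreads the rest uniformly over the ordinary points with $\sigma_i(l)=\tau$.

On the support of $Q_\tau$, the ratio $w=Q_\tau/P$ equals $B$ at keys and is at most 2 at ordinary points.

*The estimator.* The target sample contains a key, and so reveals $\tau$, except with probability $0.9^m<0.05$. It therefore suffices to analyze an estimator that is given $\tau$.

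Collect keys from either the target sample or the first $\lfloor n/2\rfloor$ source examples, whichever has the larger expected number of keys. That number is

$$
\nu=\max\left\{\frac m{10},\frac{\lfloor n/2\rfloor}{5B}\right\}\ge\frac{n+Bm}{30B}.
$$

Let $M_i$ count the collected keys in cell $i$. It is binomial with mean $\nu/d$. Set $\hat w=w$ on keys, and $\hat w=w\cdot dM_i/\nu$ on the ordinary points of cell $i$. These weights are computable from the data, because $M_i>0$ reveals $\sigma_i$. The estimator averages $\hat w(X)Y$ over the last $\lceil n/2\rceil$ source examples.

For any outcome function $p$, the estimator is unbiased, since $\mathbb E[\hat w]=w$. Its conditional mean given $\hat w$ is a constant plus a sum of independent terms, one for each example searched for keys. Each term lies in $[0,1/\nu]$ and vanishes unless that example is a key. The variance of the conditional mean is thus at most $1/\nu$.

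Also, $\mathbb E\,\mathbb E_P[\hat w^2]\le B+2(1+d/\nu)$. The total variance is therefore at most

$$
\frac1\nu+\frac2n\left(B+2+\frac{2d}\nu\right)=O\left(\frac Bn+\frac{T}{n(n+Bm)}\right)=O\left(\frac{T}{n(n+Bm)}\right).
$$

Chebyshev's inequality gives the second bound on $r_A$. If that bound exceeds $1/2$, use the constant estimator $1/2$ instead.

*The learner.* Draw the $\sigma_i$ independently and uniformly. Let $p^*(i,l)=(1+\sigma_i(l))/2$, and let $p^*=0$ on keys. Then $\mu_{Q_+}(p^*)-\mu_{Q_-}(p^*)=0.9$. For any predictor,

$$
\mu_{Q_+}(\tilde p)-\mu_{Q_-}(\tilde p)\le0.1+\frac{0.9}d\sum_ic_i,\qquad c_i=\frac2L\sum_l\sigma_i(l)\tilde p(i,l)\le1 .
$$

The training sample contains $T/(5B)\le d/10$ keys in expectation. Condition on the sample and the learner's coins, and consider a cell with no sampled key. Its vector $\sigma_i$ is uniform among the balanced vectors that agree with at most $T$ revealed coordinates. The unrevealed coordinates share one conditional mean, and these means sum to at most $T$ in absolute value. So the conditional mean of $c_i$ is at most $4T/L=0.1$.

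It follows that $\mathbb E[d^{-1}\sum_ic_i]\le0.2$, and hence

$$
\mathbb E[\mathrm{er}_{Q_+}(\tilde p)+\mathrm{er}_{Q_-}(\tilde p)]\ge0.62 .
$$

Some instance and some $\tau$ have expected error at least $0.31$. As errors are at most 1, the error there is at least $0.1$ with probability at least $1/5$. ∎

In this range, at confidence $0.9$, the best competitive factor that can be guaranteed for all estimators and domains is therefore

$$
\Theta\left(1+\sqrt{n(n+Bm)/T}\right).
$$

## 4. Universal Adaptability below Factor Two

On large domains, additional source data cannot improve the leading constant.

**Theorem 4.1.** *For every $c\in(0,2)$ there are $n$ and $m$ such that the following holds for every $T$. There are a finite domain and an $(n,m)$-estimator $A$ such that every learner using $T$ source examples fails on some source: with probability at least $1/2$, some target with $B(Q)\le2$ has $\mathrm{er}_Q(\tilde p)>c\,r_A(P,Q)$.*

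**Proof.** Choose a rational $\gamma\in(0,1/10]$ with $\gamma-5\gamma^2>c(\gamma/2+\gamma^2)$. Put $n=\lceil20/\gamma^4\rceil$ and $m=10$.

Let $P$ be uniform on the union of two disjoint sets $\mathcal X_0$ and $\mathcal X_1$. Each has size $L$, where $L$ is large and $\gamma L$ is an integer. Independently choose uniformly random subsets $E_j\subseteq\mathcal X_j$ of size $\gamma L$. Set $p^*=j$ on $\mathcal X_j\setminus E_j$ and $p^*=1-j$ on $E_j$.

We use three targets, each with overlap 2. For $j=0,1$, the target $Q_j$ is uniform on $\mathcal X_j$. The target $Q_*$ is obtained from $P$ by moving all the mass of $E_1$ uniformly onto $E_0$. Its total variation distance from $P$ is $\gamma/2$.

If all target covariates lie in one $\mathcal X_j$, the estimator returns $\frac2n\sum_i\mathbf 1[X_i\in\mathcal X_j]Y_i$. Otherwise it returns the mean source label. Under $Q_*$, the first case has probability at most $2(0.55)^{10}<0.01$. Chebyshev's inequality gives

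$$
r_A(P,Q_j)\le\gamma^2,\qquad r_A(P,Q_*)\le\gamma/2+\gamma^2 .
$$

Given the training sample and the learner's coins, $E_j$ consists of at most $T$ revealed points and a uniformly random subset of the unrevealed points of $\mathcal X_j$. Apply Chebyshev's inequality for sampling without replacement. For $L$ large enough, with probability at least $1/2$, the averages of $\tilde p$ over $E_j$ and over $\mathcal X_j$ differ by at most $\gamma$ for both $j$. By averaging, the same probability bound holds for some fixed $E_0,E_1$. We work on this event.

If $\mathrm{er}_{Q_j}(\tilde p)>2\gamma^2$ for some $j$, we are done. Otherwise $\mathrm{er}_P(\tilde p)\le2\gamma^2$. Moreover, the average of $\tilde p$ is at most $3\gamma$ on $E_0$ and at least $1-3\gamma$ on $E_1$. Therefore

$$
\mu_{Q_*}(p^*)-\mu_{Q_*}(\tilde p)\ge-2\gamma^2+\frac\gamma2(2-6\gamma)=\gamma-5\gamma^2>c\,r_A(P,Q_*).\qquad∎
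$$
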